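\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Yc}{\mathcal Y}

\title[Alternating trees and $U$-statistics]{Alternating trees and the centered ergodic theorem for $U$-statistics with bounded kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

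\begin{document}

\begin{abstract}
To a bounded symmetric measurable kernel $h$ of any order we attach a number $\gamma(h)\geq0$, which measures how strongly $h$ can alternate along the levels of arbitrarily deep finite trees. For every stationary sequence, the upper and lower limits of the $U$-statistic differ by at most $\gamma(h)$ almost surely. Hence, if $\gamma(h)=0$, the centered $U$-statistic of every stationary ergodic sequence tends to zero, without any continuity or mixing assumption. The condition $\gamma(h)=0$ is necessary and sufficient for upcrossing inequalities that are uniform over stationary sequences. It is also necessary and sufficient for the centered ergodic theorem to hold for all ergodic arrays whose finite parts are limits of arrays of values of $h$. It is not necessary for convergence along each individual ergodic sequence, as Kendall's tau shows.
\end{abstract}
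\maketitle

\section{Introduction}

Let $(X_i)_{i\geq1}$ be a stationary sequence in a measurable space $S$, with marginal law $F$, and let $h\colon S^m\to\R$, $m\geq 2$, be symmetric and measurable. For an ergodic sequence, the theorems of Birkhoff and Hoeffding \cite{Hoe} suggest that
\begin{equation}\label{eq:classical}
U_n:=\binom nm^{-1}\sum_{1\leq i_1<\dots<i_m\leq n}h(X_{i_1},\dots,X_{i_m})\longrightarrow\int h\,dF^{\otimes m}
\end{equation}
almost surely. Aaronson et al.\ \cite{ABDGHW} showed that this can fail for a bounded kernel. They proved it for bounded kernels which are almost everywhere continuous, and for all bounded kernels when the data are absolutely regular. Further sufficient conditions, for various modes of convergence, were found by Arcones \cite{Arc}, Borovkova, Burton and Dehling \cite{BBD}, Denker and Gordin \cite{DG}, and Giraudo \cite{Gir}. These either restrict the dependence of the data, or ensure that $h$ is well approximated by sums of products of functions of one variable.

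Dehling, Giraudo and Voln\'y \cite{DGV} observed that the known counterexamples to \eqref{eq:classical} still obey the centered law
\begin{equation}\label{eq:centered}
U_n-\E[U_n]\longrightarrow0 .
\end{equation}
They then constructed a bounded kernel for which $U_n$ diverges, and an unbounded kernel for which \eqref{eq:centered} fails. In their first example, $h(X_i,X_j)$ equals $1$ and $0$ on alternate ranges of $j-i$. Their work separates the existence of a limit from its identification, and raises the question of which property of a kernel forces the limit to exist.

We show that, for bounded kernels, alternation between scales is the only mechanism of divergence, and that it can always be seen on finitely many points. For $m=2$, the relevant configuration consists of pairs $(x_u,y_u)\in S^2$ indexed by the leaves of a binary tree, such that
\[
\tfrac12\bigl(h(x_u,y_v)+h(x_v,y_u)\bigr)
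\]
is at most $a$ when $u$ and $v$ meet at an odd height, and at least $b$ when they meet at an even height. The gap $\gamma(h)$ is the supremum of the differences $b-a$ for which such trees exist at every depth.

In Section~\ref{sec:up} we prove, for bounded kernels of every order, an exponential bound on the number of upcrossings of any interval longer than $\gamma(h)$. The bound is uniform over all stationary sequences. When $\gamma(h)=0$, it gives almost sure convergence, and \eqref{eq:centered} in the ergodic case. For ordinary ergodic averages, universal upcrossing inequalities are due to Bishop \cite{Bis}, Ivanov \cite{Iva}, and Kalikow and Weiss \cite{KW}. Hochman \cite{Hoc} extended them to subadditive arrays, which covers positive definite kernels. A general kernel has no subadditivity, and we replace it by an extremal argument.

In Section~\ref{sec:nec} we prove the converse. If $\gamma(h)>0$, then some interval admits no uniform upcrossing bound, however slowly decreasing. Moreover, \eqref{eq:centered} then fails for an ergodic array all of whose finite parts are limits of arrays of values of $h$. The gap thus plays a role comparable to that of the Vapnik--Chervonenkis dimension for uniform laws of large numbers (see \cite{AN} for ergodic data).

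Section~\ref{sec:ex} contains examples. Stable kernels and monotone kernels of order two have gap zero, and \eqref{eq:centered} can fail for a kernel with values in $\{0,1\}$. Two examples mark the limits of the results. The condition $\gamma(h)=0$ does not imply that the limit is the integral in \eqref{eq:classical}. Also, a kernel with $\gamma(h)>0$ may satisfy \eqref{eq:classical} for every ergodic sequence in $S$, so we do not characterize that property.

\section{An upcrossing inequality for $U$-statistics}\label{sec:up}

From now on, a kernel is a bounded symmetric measurable function $h\colon S^m\to\R$. For $z_1,\dots,z_m\in S^m$, where $z_i=(z_i^1,\dots,z_i^m)$, put
\[
H(z_1,\dots,z_m)=\frac1{m!}\sum_{\sigma}h\bigl(z_{\sigma(1)}^1,\dots,z_{\sigma(m)}^m\bigr),
\]
the sum being over the permutations of $\{1,\dots,m\}$. In the complete $m$-ary rooted tree of depth $d$, the leaves have height $0$ and the root has height $d$. A \emph{transversal} at an internal vertex $v$ is an $m$-tuple of leaves, one below each child of $v$.

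\begin{Definition}
Let $a<b$. An \emph{$(a,b)$-tree of depth $d$} is a labelling $u\mapsto z_u\in S^m$ of the leaves, not necessarily injective, such that for every internal vertex $v$ and every transversal $(u_1,\dots,u_m)$ at $v$,
\[
H(z_{u_1},\dots,z_{u_m})\ \begin{cases}\leq a&\text{if $v$ has odd height},\\ \geq b&\text{if $v$ has even height}.\end{cases}
\]
The \emph{gap} $\gamma(h)$ is the supremum of $b-a$ over the pairs $a<b$ for which $(a,b)$-trees of every depth exist. It is $0$ if there is no such pair.
\end{Definition}

A real sequence $(s_n)$ has $k$ upcrossings of $[a,b]$ if there are $n_1<\dots<n_{2k}$ with $s_{n_j}\leq a$ for odd $j$ and $s_{n_j}\geq b$ for even $j$.

\begin{Theorem}\label{thm:up}
Let $h$ be a bounded symmetric measurable kernel and let $b-a>\gamma(h)$. There are $C,c>0$, depending only on $h,a,b$, such that for every stationary sequence and every $k\geq1$,
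\[
\PP\bigl((U_n)_{n\geq m}\text{ has $k$ upcrossings of }[a,b]\bigr)\leq Ce^{-ck}.
\]
In particular, $\limsup_nU_n-\liminf_nU_n\leq\gamma(h)$ almost surely.
\end{Theorem}

\begin{Corollary}\label{cor}
If $\gamma(h)=0$, then $U_n$ converges almost surely for every stationary sequence. If the sequence is also ergodic, then \eqref{eq:centered} holds almost surely, and \eqref{eq:classical} holds if and only if $\E[U_n]\to\int h\,dF^{\otimes m}$.
\end{Corollary}

The corollary follows because the limit is shift invariant and $U_n$ is bounded.

In the proofs we assume, after an increasing affine change, that $0\leq h\leq1$. Given points $x_1,x_2,\dots$ of $S$ and a finite nonempty set $I$ of indices, let $V(I)$ be the average of $h(x_{i_1},\dots,x_{i_m})$ over $I^m$, and let $V_n=V(\{1,\dots,n\})$. Counting tuples gives
\begin{equation}\label{eq:lip}
|U_n-V_n|\leq\frac{m^2}n,\qquad |V(I)-V(J)|\leq m\Bigl(1-\frac{|I|}{|J|}\Bigr)\quad\text{for }I\subset J .
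\end{equation}
We first extract trees from averages which oscillate along nested partitions of a finite set. We then pass from nested partitions to the intervals $\{1,\dots,n\}$.

\subsection{Averages along nested partitions}

A \emph{hierarchy of length $q$} consists of a finite probability space $(Z,P)$, a map $\zeta=(\zeta^1,\dots,\zeta^m)\colon Z\to S^m$, and partitions $\Pc_1,\dots,\Pc_{2q}$ of $Z$, each of which refines or equals the next. Points of mass zero are discarded. Let $E_r$ be the conditional expectation given $\Pc_r$. Let $\mu_r$ be the law on $Z^m$ obtained by choosing a block $D\in\Pc_r$ with probability $P(D)$, and then $m$ independent points with law $P(\cdot\mid D)$. Thus
\begin{equation}\label{eq:product}
\int f_1\otimes\dots\otimes f_m\,d\mu_r=\int\prod_{l=1}^mE_rf_l\,dP .
\end{equation}
On $Z^m$ define $K(y_1,\dots,y_m)=h(\zeta^1(y_1),\dots,\zeta^m(y_m))$. Its symmetrization is $H(\zeta(y_1),\dots,\zeta(y_m))$, which we also denote by $H$. Put
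\[
\rho_r=\int K\,d\mu_r,\qquad \mathbf p_i=(\rho_{2i-1},\rho_{2i})\in[0,1]^2\quad(1\leq i\leq q).
\]

We use the maximum norm on $\R^2$. Let $\Kc$ be the set of $\mathbf p\in[0,1]^2$ such that, for all $q$ and all $\eta>0$, some hierarchy of length $q$ satisfies $|\mathbf p_i-\mathbf p|\leq\eta$ for every $i$. This set is compact, and one-point hierarchies show that it is nonempty. Let $\Cc$ be its convex hull.

\begin{Lemma}\label{lem:A}
For every $\eta>0$ there is $q_0(\eta)$ such that, in every hierarchy of length $q\geq q_0(\eta)$, the point $q^{-1}\sum_i\mathbf p_i$ is within $\eta$ of $\Cc$.
\end{Lemma}

\begin{proof}
Deleting pairs $(\Pc_{2i-1},\Pc_{2i})$ from a hierarchy leaves a hierarchy. Hence each point outside $\Kc$ has a neighbourhood which contains $\mathbf p_i$ for a bounded number of indices $i$, uniformly over hierarchies. By compactness, there is $M$ such that in any hierarchy at most $M$ of the $\mathbf p_i$ are at distance $\eta/2$ or more from $\Kc$. The distance to $\Cc$ is a convex function, so at $q^{-1}\sum_i\mathbf p_i$ it is at most $\eta/2+M/q$.
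\end{proof}

The next lemma shows that giving different weights to the $m$ variables produces nothing outside $\Cc$. This is the reason for taking labels in $S^m$ rather than in $S$.

\begin{Lemma}\label{lem:B}
For every $\eta>0$ there is $q_1$ with the following property. In a hierarchy of length $q\geq q_1$, let $f_1,\dots,f_m\colon Z\to[0,1]$ and $\mathbf f=f_1\otimes\dots\otimes f_m$, and put
\[
\mathbf w(\mathbf f)=\frac1q\sum_{i=1}^q\Bigl(\int K\mathbf f\,d\mu_{2i-1},\int K\mathbf f\,d\mu_{2i}\Bigr),\qquad
\lambda(\mathbf f)=\frac1q\sum_{i=1}^q\int\mathbf f\,d\mu_{2i}.
\]
Then $\mathbf w(\mathbf f)$ is within $\eta$ of $\lambda(\mathbf f)\,\Cc$.
\end{Lemma}

\begin{proof}
Let $q_0=q_0(\eta/2)$. Split $\{1,\dots,q\}$ into $J$ runs of consecutive integers, with lengths between $q_0$ and $2q_0$. Consider one run, let $\Pc_s,\dots,\Pc_t$ be its partitions, and put
\[
e=\sum_{l=1}^m\|E_sf_l-E_tf_l\|_1 .
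\]
Define $g_l=f_l/E_sf_l$, with $g_l=1$ where $E_sf_l=0$, and define $f_l'=g_l\,E_tf_l$. Since $E_sg_l=1$, we have $\|f_l-f_l'\|_1=\|E_sf_l-E_tf_l\|_1$, and $E_rf_l'=E_tf_l\leq1$ for $s\leq r\leq t$. Let $\mathbf g$ and $\mathbf f'$ be the corresponding tensor products. Changing one factor at a time and using \eqref{eq:product}, we obtain
\begin{equation}\label{eq:replace}
\int|\mathbf f-\mathbf f'|\,d\mu_r\leq e\qquad(s\leq r\leq t).
\end{equation}

For $B\in\Pc_t$ we define a new hierarchy on $B^m$. Its probability is the restriction of $P(B)^{-1}\mathbf g\,\mu_s$ to $B^m$. The label of $(y_1,\dots,y_m)$ is $(\zeta^1(y_1),\dots,\zeta^m(y_m))$. For $s\leq r\leq t$, its blocks of index $r$ are the sets $D^m$ with $D\in\Pc_r$ and $D\subset B$. Such a block has probability $P(D)/P(B)$, and conditionally on it the $l$-th coordinate has law $g_l\,P(\cdot\mid D)$. The averages of the new hierarchy are therefore
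\[
\rho_r^B=\frac1{P(B)}\int_{B^m}K\mathbf g\,d\mu_r .
\]
With $c_B=\int_B\prod_lE_tf_l\,dP$ and $c=\sum_Bc_B\leq1$, this gives
\[
\int K\mathbf f'\,d\mu_r=\sum_{B\in\Pc_t}c_B\rho_r^B,\qquad\int\mathbf f'\,d\mu_r=c\qquad(s\leq r\leq t).
\]
Apply Lemma~\ref{lem:A} to each new hierarchy. As $\Cc$ is convex, the vector $\mathbf w(\mathbf f')$, computed on the run, is within $\eta/2$ of $c\,\Cc$. By \eqref{eq:replace}, $\mathbf w(\mathbf f)$ is within $\eta/2+2e$ of $\lambda(\mathbf f)\Cc$, both being computed on the run.

For each $l$, the differences $E_sf_l-E_tf_l$ belonging to distinct runs are orthogonal. Hence the sum of $e$ over the runs is at most $m\sqrt J$. Each run contains a proportion at most $2/J$ of the indices. Averaging over the runs and using convexity again, we bound the required distance by $\eta/2+4m/\sqrt J$. Since $J\geq q/(2q_0)$, this is at most $\eta$ for large $q$.
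\end{proof}

\begin{Proposition}\label{prop:tree}
Every $(a,b)\in\Cc$ satisfies $b-a\leq\gamma(h)$.
\end{Proposition}

\begin{proof}
The maximum of $b-a$ on $\Cc$ is attained at an extreme point $(a,b)$ of $\Cc$, and this point belongs to $\Kc$. We may assume that $a<b$. Fix $0<\eps<(b-a)/2$ and $d\geq1$. It suffices to find an $(a+\eps,b-\eps)$-tree of depth $d$.

For each $n$, choose a hierarchy $Z=Z_n$ of length $dn$ with $|\mathbf p_i-(a,b)|\leq1/n$ for all $i$. For $1\leq j\leq d$, let $R_j$ be the set of the $n$ integers in $(2(j-1)n,2jn]$ which have the parity of $j$. Put
\[
\nu_j=\frac1n\sum_{r\in R_j}\mu_r,\qquad
G_j=\begin{cases}\{H\leq a+\eps\}&\text{if $j$ is odd},\\ \{H\geq b-\eps\}&\text{if $j$ is even},\end{cases}
\]
so that $G_j\subset Z^m$.

\emph{First step: every large set contains many tuples of $G_j$.} We claim that, as $n\to\infty$ and uniformly in $A\subset Z_n$,
\begin{equation}\label{eq:dense}
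\nu_j(G_j\cap A^m)\geq\frac\eps2P(A)^m-o(1).
\end{equation}
Take any sequence of sets $A=A_n$. Apply Lemma~\ref{lem:B} to the partitions with indices in $(2(j-1)n,2jn]$, and to the $2^m$ products $\mathbf f$ whose factors are $\ind A$ or $1-\ind A$. These products add up to $1$. Along a subsequence of any given subsequence, we have for each of them
\[
\lambda(\mathbf f)\to\lambda_{\mathbf f},\qquad \mathbf w(\mathbf f)\to\lambda_{\mathbf f}\,\mathbf p_{\mathbf f}\quad\text{for some }\mathbf p_{\mathbf f}\in\Cc .
\]
Here $\sum\lambda_{\mathbf f}=1$ and $\sum\lambda_{\mathbf f}\,\mathbf p_{\mathbf f}=(a,b)$. Since $(a,b)$ is extreme, $\mathbf p_{\mathbf f}=(a,b)$ whenever $\lambda_{\mathbf f}>0$. Consequently $\mathbf w(\mathbf f)-\lambda(\mathbf f)(a,b)\to0$.

We use this for $\mathbf f=\ind{A^m}$. By symmetry, $K$ may then be replaced by $H$. By \eqref{eq:product} and Jensen's inequality, $\mu_r(A^m)$ is nonincreasing in $r$ and is at least $P(A)^m$. In particular, its averages over the odd and over the even indices differ by at most $1/n$. It follows that
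\[
\int_{A^m}(a-H)\,d\nu_j\to0\quad(j\text{ odd}),\qquad\int_{A^m}(H-b)\,d\nu_j\to0\quad(j\text{ even}).
\]
In both cases the integrand is at most $2\cdot\ind{G_j}-\eps$, which proves \eqref{eq:dense}.

\emph{Second step: a random tree.} We define random $m$-ary trees $T_j(B)$ of depth $j$, whose leaves are points of $B$. The tree $T_0(B)$ is one point with law $P(\cdot\mid B)$. For $j\geq1$, let $B$ be a union of blocks of $\Pc_r$ for each $r\in R_j$. To obtain $T_j(B)$, choose $r\in R_j$ uniformly, choose $D\in\Pc_r$ with probability $P(D\mid B)$, and attach $m$ independent copies of $T_{j-1}(D)$ to a new root. By construction,
\begin{equation}\label{eq:mixture}
\operatorname{Law}(T_{j-1}(Z))=\sum_{D\in\Pc_r}P(D)\operatorname{Law}(T_{j-1}(D))\qquad(r\in R_j).
\end{equation}
Call a tree \emph{good} if, for each $i$, every transversal at a vertex of height $i$ belongs to $G_i$. Let $t_j(A)$ be the probability that $T_j(Z)$ is good and has all its leaves in $A$.

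\emph{Third step: good trees have positive probability.} We show by induction on $j\leq d$ that, for each $\alpha>0$, there is $c_j(\alpha)>0$ such that for all large $n$,
\[
P(A)\geq\alpha\quad\Longrightarrow\quad t_j(A)\geq c_j(\alpha).
\]
For $j=0$ we have $t_0(A)=P(A)$. For $j\geq1$ we replace points by trees in one coordinate at a time, following the idea of Erd\H os's proof \cite{Erd} that dense hypergraphs contain complete multipartite ones.

Choose $r$ and $D$ as in the definition of $T_j(Z)$. Given these, take copies $T^1,\dots,T^m$ of $T_{j-1}(D)$ and points $y^1,\dots,y^m$ with law $P(\cdot\mid D)$, all independent. Let $\Lambda^i$ be the set of leaves of $T^i$. For $0\leq l\leq m$, let $\Omega_l$ be the event that $T^1,\dots,T^l$ are good and
\[
\Lambda^1\times\dots\times\Lambda^l\times\{y^{l+1}\}\times\dots\times\{y^m\}\subset G_j\cap A^m .
\]
Then $\PP(\Omega_m)=t_j(A)$, and \eqref{eq:dense} gives $\PP(\Omega_0)\geq\eps\alpha^m/4$ for large $n$. It is thus enough to prove that, for fixed $\beta>0$ and large $n$,
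\begin{equation}\label{eq:step}
\PP(\Omega_{l-1})\geq\beta\quad\Longrightarrow\quad\PP(\Omega_l)\geq\frac\beta2\,c_{j-1}(\beta/2).
\end{equation}
Choose $r\in R_j$ uniformly, and then draw the objects $T^1,\dots,T^{l-1},y^{l+1},\dots,y^m$ separately in \emph{every} block of $\Pc_r$. Let $A'$ be the random set of those $y\in Z$ for which the objects drawn in the block of $y$, together with $y^l=y$, satisfy the conditions defining $\Omega_{l-1}$. Then $\E[P(A')]=\PP(\Omega_{l-1})$, so that $P(A')\geq\beta/2$ with probability at least $\beta/2$. On the other hand, \eqref{eq:mixture} gives $\E[t_{j-1}(A')]=\PP(\Omega_l)$. The induction hypothesis now yields \eqref{eq:step}.

In particular, $t_d(Z)>0$ for large $n$. Applying $\zeta$ to the leaves of a good tree of depth $d$, we get an $(a+\eps,b-\eps)$-tree.
\end{proof}

\subsection{From nested partitions to stationary sequences}

Fix $x_1,\dots,x_N\in S$. A family $\Lc$ of nonempty subsets of $\{1,\dots,N\}$ is \emph{laminar} if any two of its members are nested or disjoint. We say that an index $p$ has $k$ upcrossings of $[a,b]$ in $\Lc$ if there are members $I_1\subset\dots\subset I_{2k}$ containing $p$, with $V(I_j)\leq a$ for odd $j$ and $V(I_j)\geq b$ for even $j$.

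\begin{Lemma}\label{lem:laminar}
Let $0\leq a<b\leq1$ and $b-a>\gamma(h)$. There are $C,c>0$, depending only on $h,a,b$, such that for all $N$, $(x_i)$, $\Lc$ and $k$, at most $Ce^{-ck}N$ indices have $k$ upcrossings of $[a,b]$ in $\Lc$.
\end{Lemma}

\begin{proof}
Let $\Ac_0=\{\{1,\dots,N\}\}$. For $j\geq1$, consider the sets $I\in\Lc$ which are contained in a member of $\Ac_{j-1}$ and satisfy $V(I)\geq b$ if $j$ is odd, and $V(I)\leq a$ if $j$ is even. Let $\Ac_j$ consist of the maximal ones, which are disjoint, and let $D_j$ be their union. An index with $k$ upcrossings lies in $D_{2k}$, because by induction $I_{2k+1-j}$ is contained in a member of $\Ac_j$.

Choose $\eta>0$ with $b-a-4\eta>\gamma(h)$, and let $q=q_0(\eta)$. Suppose that $|D_{j+2q}|>(1-\eta)|D_j|$ for some even $j$. Give $Z=D_j$ the uniform probability and the labels $\zeta(p)=(x_p,\dots,x_p)$. For $1\leq r\leq2q$, complete $\Ac_{j+2q+1-r}$ by singletons to a partition $\Pc_r$ of $Z$. This is a hierarchy, and $\rho_r=\sum_{I\in\Pc_r}P(I)V(I)$ is at most $a+\eta$ for odd $r$ and at least $b-\eta$ for even $r$. Lemma~\ref{lem:A} gives $(a',b')\in\Cc$ with $b'-a'\geq b-a-4\eta$, contrary to Proposition~\ref{prop:tree}. Hence $|D_{2k}|\leq(1-\eta)^{\lfloor k/q\rfloor}N$.
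\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
As in \cite{KW,Hoc}, we count the starting points with many upcrossings in a deterministic sequence. In place of a covering lemma we use a random laminar family, namely the Cartesian tree \cite{Vui} of independent variables.

We may assume that $0\leq a<b\leq1$. Choose $\eta>0$ so small that $a'=a+7m\eta$ and $b'=b-7m\eta$ satisfy $b'-a'>\gamma(h)$. Put $L=m/\eta$, and note that $\eta<1/4$ and $L>4$.

\emph{First step: spacing the times.} Call $p\geq0$ a \emph{$(k,M)$-point} if there are integers $n_1,\dots,n_{2k}$ in $[L,M]$, with $n_{j+1}\geq Ln_j$, such that
\[
V((p,p+n_j])\leq a+m\eta\quad(j\text{ odd}),\qquad V((p,p+n_j])\geq b-m\eta\quad(j\text{ even}).
\]
For $n\geq L$ we have $|U_n-V_n|\leq m\eta$. By \eqref{eq:lip}, two consecutive times $L\leq n<n'$ in a sequence of upcrossings of $[a,b]$ by $(U_n)$ therefore satisfy $n\leq(1-\eta)n'$. Fix an odd $t$ with $(1-\eta)^{-t}\geq L$. Dropping the first $2\lceil L\rceil$ times and keeping every $t$-th of the others, we see that if $(U_n)$ has $(\lceil L\rceil+t)k$ upcrossings, then $0$ is a $(k,M)$-point for some $M$. It suffices to bound the probability that $0$ is a $(k,M)$-point, exponentially in $k$ and uniformly in $M$.

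\emph{Second step: a random laminar family.} Fix $x_1,\dots,x_N$. Let $\xi_0,\dots,\xi_N$ be independent and uniform on $[0,1]$. Let $\Lc$ consist of the integer intervals $(u,v]$, $0\leq u<v\leq N$, such that $\xi_i>\max(\xi_u,\xi_v)$ whenever $u<i<v$. This family is laminar, since two members with $u<u'<v<v'$ would give both $\xi_{u'}>\xi_v$ and $\xi_v>\xi_{u'}$.

Let $p\in[2M,N-2M]$ be a $(k,M)$-point. Put $\ell_j=\lceil\eta n_j\rceil\leq2\eta n_j$, and consider the window
\[
W_j=[p-2\ell_j,\,p+n_j+\ell_j]
\quad\text{with margins}\quad[p-2\ell_j,\,p-\ell_j)\ \text{ and }\ (p+n_j,\,p+n_j+\ell_j].
\]
We have $W_j\subset[0,N]$ and $|W_j|\leq3n_j$, and $W_{j-1}$ lies between the two margins of $W_j$. Let $B_j$ be the event that the two smallest values of $\xi$ on $W_j$ occur one in each margin. Then $\PP(B_j)\geq2\ell_j^2/|W_j|^2\geq2\eta^2/9$. The event $B_j$ is unchanged when the values of $\xi$ on $W_{j-1}$ are permuted, while $B_{j-1}$ depends only on their relative order. So $B_{j-1}$ and $B_j$ are independent.

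On $B_j$, the positions of the two smallest values are the endpoints of a member $I_j$ of $\Lc$. It contains $(p,p+n_j]$ and has at most $(1+6\eta)n_j$ elements. By \eqref{eq:lip}, $V(I_j)\leq a'$ for odd $j$ and $V(I_j)\geq b'$ for even $j$. The intervals so obtained increase with $j$.

Let $\beta=(2\eta^2/9)^2$. The number of $i\leq k$ for which $B_{2i-1}\cap B_{2i}$ occurs is at most $k$ and has mean at least $\beta k$. Thus, with probability at least $\beta/2$, the index $p+1$ has at least $\beta k/2$ upcrossings of $[a',b']$ in $\Lc$.

\emph{Third step: averaging.} Apply Lemma~\ref{lem:laminar} to $[a',b']$ and take expectations over $\xi$. The number of $(k,M)$-points in $[2M,N-2M]$ is at most $2\beta^{-1}Ce^{-c\beta k/2}N$. This holds for all $x_1,\dots,x_N$, so we may substitute $x_i=X_i$ and take expectations. By stationarity, letting $N\to\infty$ gives
\[
\PP\bigl(0\text{ is a $(k,M)$-point}\bigr)\leq2\beta^{-1}Ce^{-c\beta k/2}.
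\]
This proves the inequality. The last assertion follows by applying it to all rational $a,b$ with $b-a>\gamma(h)$.
\end{proof}

\section{Necessity of the condition $\gamma(h)=0$}\label{sec:nec}

The gap depends only on the finite arrays of values of $h$, so the converse is naturally stated for arrays. Let $\Yc_h$ be the closure, in the product topology of $\R^{\N^m}$, of the set of arrays
\[
\bigl(h(x_{i_1},\dots,x_{i_m})\bigr)_{i_1,\dots,i_m\geq1},\qquad x_1,x_2,\ldots\in S .
\]
It is a compact metrizable space. The shift $\tau$, which adds $1$ to all $m$ indices, maps it continuously into itself, and $U_n$ and $V_n$ are continuous functions on it. A \emph{stationary $h$-array} is a random element of $\Yc_h$ whose law is $\tau$-invariant. It is \emph{ergodic} if this law is ergodic. Every stationary sequence in $S$ gives a stationary $h$-array.

\begin{Theorem}\label{thm:equiv}
For a bounded symmetric measurable kernel $h$, the following are equivalent.
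\begin{enumerate}[label=\textup{(\roman*)}]
\item $\gamma(h)=0$.
\item For all $a<b$ there are $C,c>0$ such that, for every stationary sequence and every $k$, the probability that $(U_n)$ has $k$ upcrossings of $[a,b]$ is at most $Ce^{-ck}$.
\item For all $a<b$, the supremum of this probability over stationary ergodic sequences tends to $0$ as $k\to\infty$.
\item For every stationary $h$-array, $U_n$ converges almost surely.
\item For every ergodic $h$-array, $U_n-\E[U_n]\to0$ in probability.
\end{enumerate}
\end{Theorem}

\begin{proof}
Theorem~\ref{thm:up} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. The implication (iv)$\Rightarrow$(v) holds because the limit is $\tau$-invariant and $U_n$ is bounded.

Assume (iii), fix $a<b$, and let $\delta_k$ be the supremum in (iii). Let $O\subset\Yc_h$ be the open set of arrays for which $(U_n)_{n\leq M}$ has $k$ upcrossings of $[a,b]$ with strict inequalities. The periodic repetition of $x_1,\dots,x_N$, started at a uniform position, is stationary and ergodic. Hence the array $y$ of any sequence $(x_i)$ satisfies
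\[
\#\{0\leq p\leq N-M:\tau^py\in O\}\leq\delta_kN .
\]
This is a closed condition on $y$, so it holds on all of $\Yc_h$. Integrating and letting $N\to\infty$, we get $\PP(O)\leq\delta_k$ for every stationary $h$-array. Letting $M\to\infty$ and then $k\to\infty$, for all rational $a<b$, proves (iv).

It remains to prove (v)$\Rightarrow$(i). Assume (v). Then, for every stationary $h$-array and all integers $n_j\to\infty$ and $p_j\geq0$,
\begin{equation}\label{eq:twowindows}
\E\bigl|V_{n_j}\circ\tau^{p_j}-V_{n_j}\bigr|\longrightarrow0 .
\end{equation}
Indeed, in the ergodic case the left side is at most $2\E|V_{n_j}-\E[V_{n_j}]|$. The general case follows by ergodic decomposition and dominated convergence. We suppose that $(a,b)$-trees of every depth exist for some $a<b$, and contradict \eqref{eq:twowindows}.

We use the polarization identity. If $\Phi$ is a symmetric $m$-linear form and $\pi_J=|J|^{-1}\sum_{i\in J}\pi_i$, then
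\begin{equation}\label{eq:polar}
\Phi(\pi_1,\dots,\pi_m)=\sum_{\emptyset\neq J\subset\{1,\dots,m\}}c_J\,\Phi(\pi_J,\dots,\pi_J),\qquad c_J=\frac{(-1)^{m-|J|}|J|^m}{m!}.
\end{equation}
Note that $\sum c_J=1$, and put $\kappa=\sum|c_J|$. For finitely supported probabilities $\pi$ on $S^m$ and $\nu$ on $S$, write $\Theta(\pi)=\int H\,d\pi^{\otimes m}$ and $\theta(\nu)=\int h\,d\nu^{\otimes m}$.

\emph{First step: measures with many jumps.} Fix an $(a,b)$-tree of depth $d$. We attach to each vertex $v$ a probability $\pi_v$ carried by the labels of the leaves below $v$. For a leaf $u$, it is the point mass at $z_u$. If the children of $v$ have received $\pi_1,\dots,\pi_m$, let
\[
e_v=\max_{J}\max_{i\in J}|\Theta(\pi_J)-\Theta(\pi_i)| .
\]
Choose a maximizing set $J$, call the corresponding children \emph{selected}, and put $\pi_v=\pi_J$.

The number $H_v=\int H\,d(\pi_1\otimes\dots\otimes\pi_m)$ is at most $a$ or at least $b$, according to the parity of the height of $v$. Every $\Theta(\pi_J)$ is within $2e_v$ of $\Theta(\pi_{\{1,\dots,m\}})$. By \eqref{eq:polar}, we get $|H_v-\Theta(\pi_J)|\leq4\kappa e_v$ for every $J$, singletons included. If $w$ is a child of $v$ and is not a leaf, it follows that
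\begin{equation}\label{eq:jump}
b-a\leq|H_v-\Theta(\pi_w)|+|\Theta(\pi_w)-H_w|\leq4\kappa(e_v+e_w).
\end{equation}

Let $v_d$ be the root, and let $v_{j-1}$ be a uniformly chosen selected child of $v_j$. Then
\[
\E[e_{v_j}]\leq m\,\E|\Theta(\pi_{v_j})-\Theta(\pi_{v_{j-1}})| .
\]
For nonempty $I\subset\{1,\dots,m\}$, let $\pi^I$ be the average of the marginals of $\pi$ with indices in $I$. Since $\Theta(\pi)$ is the integral of $h$ against the product of the $m$ marginals of $\pi$, \eqref{eq:polar} gives $\Theta(\pi)=\sum_Ic_I\theta(\pi^I)$. Put $\Delta_j^I=\E|\theta(\pi^I_{v_j})-\theta(\pi^I_{v_{j-1}})|$. Then \eqref{eq:jump} yields
\begin{equation}\label{eq:Delta}
\sum_I\bigl(\Delta_j^I+\Delta_{j+1}^I\bigr)\geq\delta:=\frac{b-a}{4m\kappa^2}\qquad(1\leq j<d).
\end{equation}

\emph{Second step: periodic sequences.} Fix $I$ and let $Q=m!$. To each vertex $v$ of height $j$ we attach a word $W_v$ over $S$, of length $L_j$ and with empirical distribution $\pi_v^I$. For a leaf $u$, we take $L_0=Q$ and list the coordinates $z_u^i$, $i\in I$, equally often. For $j\geq1$, let $A_1,\dots,A_Q$ list the words of the selected children of $v$ equally often, and put
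\[
W_v=A_1^{j^2}\cdots A_Q^{j^2}\,(A_1\cdots A_Q)^{j^2},
\]
where powers denote repetition. Thus $L_j=2Qj^2L_{j-1}$. Set $n_j=jQL_{j-1}$ and $p_j=L_j/2$. These numbers depend neither on $d$ nor on $I$.

Repeat the word of the root periodically and start at a uniform position. Let $\PP^{d,I}$ be the law of the resulting stationary $h$-array. The root word is a concatenation of words of height $j$. The one containing the starting position is distributed as $W_{v_j}$, and the position inside it is uniform.

Let $2Q\leq j\leq d$. Given $v_j$, for each $i\leq Q$ the first $n_j$ letters of the sequence lie inside the stretch $A_i^{j^2}$ with probability at least
\[
\frac{j^2L_{j-1}-n_j}{L_j}\geq\frac1{4Q}.
\]
On this event these letters have the empirical distribution of $A_i$, because $L_{j-1}$ divides $n_j$. The window shifted by $p_j$ lies in the second half of $W_{v_j}$, and has empirical distribution $\pi^I_{v_j}$, because $QL_{j-1}$ divides $n_j$. Summing over these $Q$ disjoint events, we get
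\begin{equation}\label{eq:windows}
\E^{d,I}\bigl|V_{n_j}\circ\tau^{p_j}-V_{n_j}\bigr|\geq\tfrac14\Delta_j^I .
\end{equation}

\emph{Third step: passage to the limit.} Let $d\to\infty$ along a subsequence on which, for each $I$, the laws $\PP^{d,I}$ converge weakly to a law $\PP^I$ on $\Yc_h$. The limits are $\tau$-invariant. By \eqref{eq:Delta}, \eqref{eq:windows} and continuity,
\[
\sum_I\sum_{i\in\{j,j+1\}}\E^I\bigl|V_{n_i}\circ\tau^{p_i}-V_{n_i}\bigr|\geq\frac\delta4\qquad\text{for every }j\geq2Q .
\]
There are finitely many sets $I$, so this contradicts \eqref{eq:twowindows}.
\end{proof}

\section{Examples of convergence and of its failure}\label{sec:ex}

In this section $m=2$. We first note that the kernels of gap zero form a uniformly closed vector space. Closedness follows from $|\gamma(h)-\gamma(g)|\leq2\sup|h-g|$. Linearity follows from Theorem~\ref{thm:equiv}(iii). Indeed, many upcrossings of $[a,b]$ by a sum force many jumps of size at least $(b-a)/2$ in one of the two bounded summands, and hence many upcrossings of one of finitely many fixed intervals.

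\subsection{Example 1: stable and monotone kernels}

A kernel is \emph{stable} if, for all $s<t$, there is a bound on the length of the sequences $(x_i),(y_i)$ such that $h(x_i,y_j)\geq t$ for $i>j$ and $h(x_i,y_j)\leq s$ for $i<j$. This is the uniform version of Grothendieck's double limit condition \cite{Gro}.

\begin{Proposition}
Let $h\colon S^2\to\R$ be bounded, symmetric and measurable. Then $\gamma(h)=0$ in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $h$ is stable;
\item $h$ is positive definite;
\item $S$ is linearly ordered and $h$ is nondecreasing in each variable.
\end{enumerate}
\end{Proposition}

\begin{proof}
(a) In an $(a,b)$-tree of depth $2N$, fix a leaf, and let $z_j$ be the label of a leaf which meets it at height $j$. Write $z_{2i}=(x_i,x_i')$ and $z_{2i-1}=(y_i',y_i)$. For $i>j$,
\[
h(x_i,y_j)+h(x_i',y_j')\geq2b,\qquad h(x_j,y_i)+h(x_j',y_i')\leq2a .
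\]
Split the range of $h$ into finitely many intervals of length $(b-a)/4$, and colour the pair $i>j$ by the intervals containing these four values. As $N\to\infty$, Ramsey's theorem gives arbitrarily large monochromatic sets of indices, and we may assume that they all have the same colour. On these sets, either $(x_i),(y_i)$ or $(x_i'),(y_i')$ violate stability, with fixed thresholds satisfying $t-s\geq(b-a)/2$.

(b) The kernel is the inner product on a bounded subset of a Hilbert space. If it were not stable, a limit of Gram matrices would give bounded infinite sequences in a Hilbert space with $\langle x_i,y_j\rangle\geq t$ for $i>j$ and $\langle x_i,y_j\rangle\leq s$ for $i<j$. This is impossible, since along weakly convergent subsequences the two iterated limits agree.

(c) The kernel is a uniform limit of linear combinations of the indicators of $\{h>t\}$, so we may assume that it takes values in $\{0,1\}$. Monotonicity excludes the pattern
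\[
h(x,y)=h(x',y')\neq h(x,y')=h(x',y).
\]
Suppose that an $(a,b)$-tree of depth $3$ exists, so that $0\leq a<b\leq1$. If $b>1/2$, take a vertex of height $2$. Since $a<1$, there are leaves $u,v$ below its first child with $h(z_u^1,z_v^2)=0$, and leaves $u',v'$ below its second child with $h(z_{u'}^1,z_{v'}^2)=0$. But $b>1/2$ forces $h(z_u^1,z_{v'}^2)=h(z_{u'}^1,z_v^2)=1$, which is the excluded pattern. If $b\leq1/2$, then $a<1/2$, and the same argument applies at the root with $0$ and $1$ exchanged.
\end{proof}

By (c), the Wilcoxon kernel $\ind{\{x+y>0\}}$ satisfies a universal exponential upcrossing inequality. Case (b), which can also be derived from \cite{Hoc}, includes the indicator of every measurable equivalence relation.

For instance, let $\omega$ be a Haar distributed $2$-adic integer with digits $\omega_1,\omega_2,\dots$, and let $X_i=\omega+i$. This sequence is stationary and ergodic. If $h$ indicates that two points have the same digits from some place on, then $\gamma(h)=0$ and $U_n=1$ almost surely, while $\int h\,dF^{\otimes2}=0$. As in Example~4.1 of \cite{ABDGHW}, the limit exists and \eqref{eq:classical} fails. On the other hand, under the bounded density assumption (A.2) of \cite{DGV}, the $L^1$ limit is the integral. Corollary~\ref{cor} then gives \eqref{eq:classical} almost surely for every bounded kernel of gap zero.

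\subsection{Example 2: failure of the centered law for a bounded kernel}

The counterexample to \eqref{eq:centered} in \cite{DGV} has $\sup_j\E|h(X_1,X_j)|=\infty$. Growth of the moments is not needed.

\begin{Proposition}
There are a stationary ergodic sequence and a symmetric Borel kernel with values in $\{0,1\}$ such that $|U_n-\E[U_n]|\to1/2$ almost surely along a deterministic subsequence. Moreover, $\limsup U_n-\liminf U_n=\gamma(h)=1$ almost surely.
\end{Proposition}

\begin{proof}
Take $X_i=\omega+i$ as above. If two $2$-adic integers have a last differing digit, with index in $((s-1)^2,s^2]$, let $h$ be their common digit of index $s^2+1$. In all other cases let $h=0$. Put $n_s=2^{s^2-s}$.

With probability $1-2^{-s}$, the points $\omega,\omega+1,\dots,\omega+n_s$ share all their digits of index greater than $s^2$. On this event, $h(X_i,X_j)=\omega_{s^2+1}$ whenever $i,j\leq n_s$ and $|i-j|\geq2^{(s-1)^2}$. The remaining pairs form a proportion $O(2^{-s})$. By the Borel--Cantelli lemma, $U_{n_s}-\omega_{s^2+1}\to0$ almost surely. The digits are independent and uniform on $\{0,1\}$, which gives the claims about $U_n$. Finally, $\gamma(h)\geq1$ by Theorem~\ref{thm:up}, and $\gamma(h)\leq1$ since $0\leq h\leq1$.
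\end{proof}

\subsection{Example 3: Kendall's tau}

This example shows that, in conditions (iv) and (v) of Theorem~\ref{thm:equiv}, arrays cannot be replaced by ergodic sequences in $S$.

\begin{Proposition}
Let $S=\R^2$ and $h(x,y)=\ind{\{(x_1-y_1)(x_2-y_2)>0\}}$. Then \eqref{eq:classical} holds for every stationary ergodic sequence, but $\gamma(h)=1$. Consequently, there are $a<b$ and $\delta>0$ such that, for every $k$, some stationary ergodic sequence gives $k$ upcrossings of $[a,b]$ with probability at least $\delta$.
\end{Proposition}

\begin{proof}
Refine the topology of each coordinate axis by isolating the atoms of the corresponding marginal of $F$. The plane remains separable and metrizable, with the same Borel sets. Now $h$ can be discontinuous at $(x,y)$ only if $x$ and $y$ share a coordinate which is not an atom. These pairs form an $F^{\otimes2}$-null set, so \eqref{eq:classical} follows from \cite[Theorem~2.1]{DGV}.

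Index the leaves of the binary tree by $u\in\{0,1\}^d$, so that $u$ and $v$ meet at height $j=\max\{i:u_i\neq v_i\}$. Put
\[
p_u=\Bigl(\sum_{i=1}^du_i2^i,\ \sum_{i=1}^du_i(-2)^i\Bigr),\qquad z_u=(p_u,p_u).
\]
The sign of each coordinate of $p_u-p_v$ is that of its $j$-th term. Hence $H(z_u,z_v)=h(p_u,p_v)$ equals $1$ for even $j$ and $0$ for odd $j$, and we have a $(0,1)$-tree of depth $d$. The last assertion is the negation of Theorem~\ref{thm:equiv}(iii).
\end{proof}

\end{document}
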